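# The Function-Space KL of Deep ReLU Networks: How Much Can Invariances Help?

Claude

*Autonomous unpublished manuscript*

## Abstract

The smallest complexity term that a change of representation can place in a KL-based PAC-Bayes bound is the divergence between the laws of the network *function* under posterior and prior. This quantity is generally regarded as intractable. We determine it for fully connected ReLU networks of fixed depth whose input dimension and widths are of order $m$. For a centered Gaussian prior and any well-conditioned Gaussian posterior, it equals the optimally rescaled weight-space KL, minus an explicit permutation term, up to $O(m)$. The divergence itself is typically of order $m^2$. More generally, for smoothed posteriors with bounded spectral norms, all symmetries other than rescalings and permutations are together worth $O(1)$ nats per neuron. This order is optimal, and the networks need not be identifiable. We also treat priors centered at the initialization.

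## 1 Introduction

PAC-Bayes bounds charge a posterior $Q$ for its divergence from a prior $P$, usually measured on the weights [1]. Part of this charge pays for distinctions between weights that compute the same function. Rouchouse, Gonon, Gribonval and Guedj [2] propose to remove it by *lifting* the weights to an invariant representation. For the path+sign lift $\psi$, they obtain

$$
\underbrace{\mathrm{KL}(f_\sharp Q\|f_\sharp P)}_{D_{\mathcal F}}\le
\underbrace{\mathrm{KL}(\psi_\sharp Q\|\psi_\sharp P)}_{D_\psi}\le D_{\rm stoch}\le
\underbrace{\inf_\lambda \mathrm{KL}(\diamond^\lambda_\sharp Q\|P)}_{D_{\rm det}}\le \mathrm{KL}(Q\|P).\tag{1}
$$

Here $\diamond^\lambda$ rescales the neurons, and $D_{\rm stoch}$ is the infimum over random rescalings. They compute $D_{\rm det}$ by a convex program. They single out $D_{\mathcal F}$ as the ideal target, and consider it intractable.

The same target appears in function-space variational inference, where it is approximated [3, 4] or shown to be infinite for mismatched models [5]. The gap to weight space has been expressed as a conditional divergence [6], and studied for specified symmetry groups [7, 8, 9]. To our knowledge, its size for deep networks was unknown.

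**A motivating example.** Let $f_w(x)=w_3\,\mathrm{ReLU}(w_1x+w_2)$ on $[0,1]$ and $P=\mathcal N(0,I_3)$. Let $Q$ be uniform on a cube of side $\varepsilon$ around $(-1,-1,1)$. Then $D_\psi\ge2\log(1/\varepsilon)-O(1)$. But $f_w=0$ under $Q$, so $D_{\mathcal F}\le\log4$. *Hidden* symmetries, here a dead neuron, can therefore remove almost all of the lifted KL. If this were common in large networks, better lifts would give far better bounds.

**Two obstacles.** Identifiability theory gives conditions under which $f_w$ determines $w$ up to rescaling and permutation [10–14]. It does not settle the matter, for two reasons. First, ordinary Gaussian posteriors can put almost all their mass on non-identifiable weights. Second, we cannot discard exceptional weights under the *prior*: a set of prior mass $e^{-m}$ could reduce a divergence of order $m^2$ to order $m$.

We address three questions.

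**Q1 — Rigidity (Section 3).** *What does the function reveal?* Under a smoothed posterior with bounded spectral norms, it reveals the weights between all but $O(1)$ neurons, up to scale, sign and order. This holds against almost every competing network.

**Q2 — Comparison (Section 4).** *How much can any lift gain?* Beyond rescalings and permutations, at most $O(m)$ nats. This order is attained.

**Q3 — Computation (Section 5).** *What is the function-space KL?* For well-conditioned Gaussian posteriors with distinguishable neurons and hidden widths $m_1,\dots,m_L$,

$$
D_{\mathcal F}=D_{\rm det}-\sum_{\ell=1}^L\log(m_\ell!)+O(m).\tag{2}
$$

So the convex program of [2], introduced as an upper bound, computes the ideal divergence to leading order.

**Outline.** Section 2 fixes the setting, Sections 3–5 state the results, and Section 6 discusses their limits. The proofs are in the appendices.

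## 2 Background

### 2.1 PAC-Bayes bounds and lifts

A *lift* is a measurable map through which $w\mapsto f_w$ factors measurably. KL-based PAC-Bayes bounds remain valid when the divergence $D$ is computed after a lift [2]. For $n$ samples and a loss in $[0,1]$, their complexity term is of order $\sqrt{D/n}$. By data processing, every lift has $D\ge D_{\mathcal F}$.

We use one fact about $\psi$: on weights with no zero coordinate, its fibers are exactly the rescaling orbits [12].

### 2.2 ReLU networks and their symmetries

Fix a depth $L\ge1$ and a constant $A\ge2$. The input dimension $d=m_0$ and the hidden widths $m_1,\dots,m_L$ lie in $[m,Am]$. There are at most $A$ outputs. The network is

$$h_0=x,\qquad a_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=\mathrm{ReLU}(a_\ell),\qquad f_w=a_{L+1}.$$

Let $H$ be the set of hidden neurons, $\ell(v)$ the layer of $v$, and $a_v$ its preactivation. Biases count as edges from a constant neuron, so $w\in\mathbb R^E$ with $|E|\asymp m^2$. We write $\|w\|$ for the Euclidean norm, and $\|w\|_*=\max_\ell\|[W_\ell\ b_\ell]\|_{\rm op}$.

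Functions are restricted to a domain $\mathcal X$ containing a cube $\{x:\|x-x_0\|_\infty<1/(A\sqrt d)\}$ with $\|x_0\|\le A$. Examples are $\mathbb R^d$, the unit ball, and the normalized pixel cube $[0,1]^d/\sqrt d$.

Three kinds of maps act on weights.

- A *rescaling* $\diamond^\lambda$ multiplies $w_{u\to v}$ by $\lambda_v/\lambda_u$, where $\lambda>0$ and $\lambda=1$ outside $H$.
- A *permutation* reorders the neurons within hidden layers. These form a group $\Pi$ of order $\prod_\ell m_\ell!$.
- A *flip* negates all incoming weights of some hidden neurons. Flips generally change $f_w$.

Let $\Pi_\pm$ be the group generated by permutations and flips, and $G_\pm$ the group generated by all three. Let $\bar Q$ be the law of $\pi w$, for independent $w\sim Q$ and uniform $\pi\in\Pi$.

### 2.3 Priors and posteriors

Put $P_\nu=\mathcal N(\nu,I/m)$. The prior is $P=P_0$ unless stated otherwise.

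**Definition 1.** A posterior is *regular* if it is the law of $\mu+g/A$, where $g\sim P$ and $\mu$ is an independent random vector with $\mathbb E\|\mu\|_*^m\le A^m$. A Gaussian $\mathcal N(\mu,\Sigma)$ is *well-conditioned* if $\|\mu\|_*\le A$ and $A^{-1}I\preceq m\Sigma\preceq AI$.

The law of $\mu$ is otherwise arbitrary, so mixtures and ensembles are included. Well-conditioned Gaussians may have full covariance. They are regular with a larger constant, by the standard tail bound for norms of Gaussian matrices. If $Q$ is regular, so is $\bar Q$.

**Conventions.** The constants $c,C>0$ and those in $O(\cdot)$ depend only on $(A,L)$, and $m$ is large in terms of $(A,L)$. *With overwhelming probability* (w.o.p.) means with probability at least $1-e^{-cm}$.

## 3 Rigidity: what the function reveals

Call $w$ *generic* if its coordinates are algebraically independent over $\mathbb Q$. Almost every $w$ is generic. For $S\subset H$, let $E_S$ be the set of edges from an input coordinate or a neuron of $S$ to a neuron of $S$.

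**Theorem 2 (Rigidity outside boundedly many neurons).** *Let $Q$ be regular. W.o.p. over $w\sim Q$, there is $S\subset H$ with $|H\setminus S|\le C$ and the following property. For every generic $w'$ with $f_{w'}=f_w$ on $\mathcal X$, some $\gamma\in G_\pm$ satisfies $\gamma w'=w$ on $E_S$.*

The proof (Appendix A) reads weights from the way neuron boundaries bend where they cross. This idea is due to Rolnick and Kording [11], and was developed in [13, 14] to construct sets of identifiable parameters. Here the mean weights are arbitrary, and we must show that enough crossings occur. The noise in each neuron's weights supplies an input direction that switches that neuron, in the spirit of adversarial examples for random networks [15]. A topological argument then produces connected boundaries that cross pairwise.

## 4 Comparison: function space versus lifted space

**Theorem 3 (Reverse data processing).** *For every regular posterior $Q$,*

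$$D_\psi(\bar Q)-Cm\ \le\ D_{\mathcal F}(Q)\ \le\ D_\psi(\bar Q).$$

*Moreover, $0\le D_\psi(Q)-D_\psi(\bar Q)\le\log|\Pi|$.*

The next examples show the role of the hypotheses.

**Proposition 4 (Sharpness).** *Let $L\ge2$, let $m_0=\dots=m_L=m$, and let $\mathcal X$ lie in the unit ball. For each $1\le k\le m$, there is $Q=\mathcal N(\mu,I/m)$ with $\|\mu\|_*=3\sqrt k$ and $\mathrm{KL}(Q\|P)=5km$ such that*

$$D_\psi(\bar Q)-D_{\mathcal F}(Q)\ge km/20-1.$$

For $k=1$, the posterior is regular and almost all its mass is on non-identifiable weights. So the error $O(m)$ is optimal. For $k=m$, the KL per weight is still bounded, but hidden symmetries save order $m^2$ nats. So the spectral assumption cannot be dropped. Both results are proved in Appendix C.

## 5 Computation: a formula for the function-space KL

### 5.1 Centered priors

Let $p_\lambda$ be the density of $\diamond^\lambda_\sharp P$ and $p$ that of $P$. Define the *rescaling gain*

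$$\Gamma(w)=\max_\lambda\log\frac{p_\lambda(w)}{p(w)}.$$

It is computed by the convex program of [2], with $w_e^2$ in place of the posterior second moments.

**Theorem 5 (The function-space KL).**

1. *Let $Q$ be a well-conditioned Gaussian, and $Q^\star$ its rescaling that attains $D_{\rm det}$. Let $\mathcal I\in[0,\log|\Pi|]$ be the mutual information between a uniform $\pi\in\Pi$ and $\pi w$, where $w\sim Q^\star$. Then*
$$D_{\rm det}-Cm\le D_\psi\le D_{\rm stoch}\le D_{\rm det},$$
$$D_{\rm det}-\mathcal I-Cm\le D_{\mathcal F}\le D_{\rm det}-\mathcal I .$$
*Suppose also that, under $Q^\star$, the mean incoming vectors of distinct neurons in each hidden layer are at least $m^{-1/4}$ apart. Then $\mathcal I\ge\log|\Pi|-1$, and (2) holds.*

2. *For every regular posterior,*
$$D_{\mathcal F}=\mathrm{KL}(Q\|P)-\mathbb E_Q\Gamma+O(m\log m).$$

### 5.2 Non-centered priors

Non-vacuous bounds often center the prior at the initialization [1]. Such a prior is not permutation invariant, so its neurons must be aligned with those of the posterior.

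**Theorem 6 (Arbitrary prior mean).** *Let the prior be $P_\nu$ with $\|\nu\|_*\le A$, and let $Q$ be a well-conditioned Gaussian. Then*

$$\sqrt{D_{\mathcal F}}\ \ge\ \inf_{\gamma\in G_\pm}\sqrt{\mathrm{KL}(\gamma_\sharp Q\|P_\nu)}-C\sqrt{m\log m}.$$

Since flips are not symmetries, this is in general only a lower bound. The second case below is one where it has a matching upper bound.

### 5.3 Networks trained from a random initialization

**Corollary 7.** *Fix $\alpha,s>0$, on which constants may now depend. Draw an initialization $\nu\sim\mathcal N(0,\alpha^2I/m)$. With probability tending to one, the following hold uniformly over trained weights $\mu$ with $\|\mu\|_*\le A$.*

1. *(Centered prior.) Let $Q=\mathcal N(\mu,s^2I/m)$, with $\|\mu-\nu\|^2\le\epsilon_mm$ for a given sequence $\epsilon_m\to0$. Then*
$$D_{\mathcal F}=\Big(\tfrac12\log\big(1+\alpha^2/s^2\big)+o(1)\Big)|E|.$$

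2. *(Prior $P_\nu$.) There is a constant $\eta>0$ with the following property. If $Q=\mathcal N(\mu,I/m)$ and $\sum_{e\ni v}(\mu_e-\nu_e)^2\le\eta^2$ for every $v\in H$, then*
$$\sqrt{D_{\rm det}}-C\sqrt{m\log m}\le\sqrt{D_{\mathcal F}}\le\sqrt{D_{\rm det}}.$$

The first case has the form used in the experiments of [2]: a centered prior, and an isotropic posterior around the trained weights. In this regime every lifted bound is vacuous once $n=o(|E|)$. In the second case, $D_{\mathcal F}/D_{\rm det}\to1$ whenever $D_{\rm det}\gg m\log m$. The results of this section are proved in Appendix D.

**Takeaway.** For well-conditioned Gaussian posteriors and a centered prior, deterministic rescaling captures all but $O(\log m)$ nats per neuron of what any lift can gain. Permutations account for the logarithm.

## 6 Conclusion

We determined the leftmost term of (1), and found that it is close to the term that can be computed. For the posteriors considered here, a leading-order improvement on deterministic rescaling must come from something other than a better lift.

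The results are asymptotic. Their constants deteriorate quickly with $A$ and $L$, and we make no numerical claim at practical widths. They also concern real-valued outputs on a domain with interior. Input dimension much smaller than the width, thresholded outputs, and data on a low-dimensional set are not covered. Larger gains may be possible there.

## Appendix A. Proof of Theorem 2

### A.1 Almost all neurons can be switched independently

**Lemma 8.** *Let $Q$ be regular. W.o.p. there are an open cube $\Omega\subset\mathcal X$, a set $S$ with $|H\setminus S|\le C$, and vectors $(Y_v)_{v\in S}$ such that:*

*(a) at each point of $\Omega$, every hidden layer has a neuron with $a_v>0$;*

*(b) for distinct $u,v\in S$ and $|r|\le1$, the points $x_0\pm Y_v+rY_u$ lie in $\Omega$, and $\pm a_v(x_0\pm Y_v+rY_u)>0$.*

*Proof.* Condition on $\mu$. By Markov's inequality we may assume $\|\mu\|_*\le2A$. Reveal the layers in order, conditioning each time on the properties already obtained for the lower layers. W.o.p. each layer has norm at most $C$. So each $a_\ell$ is $C$-Lipschitz and $\|a_\ell(x_0)\|\le C$.

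We repeatedly use Gaussian concentration: a $C$-Lipschitz function of an $\mathcal N(0,I/m)$ vector is sub-Gaussian at scale $C/\sqrt m$. Let $\varepsilon\in(0,1)$ be a constant chosen in Step 4. Until then, only the failure probabilities depend on it.

*Step 1: the point $x_0$.* Given the lower layers, the $a_v(x_0)$ in layer $\ell$ are independent Gaussians. Their mean vector has norm at most $C$. Their standard deviations are at least $1/(A\sqrt m)$, because of the bias noise. Hence, w.o.p.,

- at least $cm$ of them exceed $1/\sqrt m$;
- at most $C\sqrt\varepsilon\,m$ of them lie in $[-\sqrt{\varepsilon/m},\sqrt{\varepsilon/m}]$.

In particular $\|h_\ell(x_0)\|\ge c$. So (a) holds on $\Omega=\{\|x-x_0\|_\infty<\rho/\sqrt d\}$, for a small constant $\rho$.

Let $J_\ell$ be the Jacobian of $h_\ell$ at $x_0$, with $J_0=I$. We claim that $\|J_\ell\|_F^2\ge cm$. Write $\mu_v+g_v/A$ for the incoming weights of $v$, without the bias. If the claim holds for $\ell-1$, then $\|J_{\ell-1}^\top(\mu_v+g_v/A)\|$ has second moment at least $c$. By concentration, w.o.p. it is at least $c$ for every $v$ in layer $\ell$. Summing over the active neurons proves the claim.

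*Step 2: the directions.* For $v$ in layer $\ell$, put

$$\xi=\sqrt m\,J_{\ell-1}^\top g_v,\qquad y_v=d^{-1/2}\tanh(\xi),$$

with $\tanh$ applied coordinatewise. Then $\|y_v\|\le1$, and $y_v$ is an odd $C$-Lipschitz function of $g_v$. So for any $b$ not depending on $g_v$, the variable $\langle b,y_v\rangle$ is centered and sub-Gaussian at scale $C\|b\|/\sqrt m$.

Also, $\langle J_{\ell-1}^\top g_v,y_v\rangle=(md)^{-1/2}\sum_i\xi_i\tanh\xi_i$ is $C$-Lipschitz in $g_v$. Its mean is at least $c$, since the variances of the $\xi_i$ are bounded and sum to $\|J_{\ell-1}\|_F^2$. Thus, w.o.p.,

$$\langle\nabla a_v(x_0),y_v\rangle\ge c_0,\qquad|\langle\nabla a_v(x_0),y_u\rangle|\le\varepsilon^{1/4}\quad(u\ne v,\ \ell(u)\ge\ell(v)).\tag{3}$$

*Step 3: linearization.* For $j<\ell(v)$, let $\dot a=W_jJ_{j-1}y_v$ and

$$\Theta_{v,j}=\big\|\big(|\dot a|-|a_j(x_0)|/(2\varepsilon)\big)_+\big\|.$$

Each coordinate of $\dot a$ is sub-Gaussian at scale $C/\sqrt m$. The coordinates where $|a_j(x_0)|\le\sqrt{\varepsilon/m}$ contribute at most $C\sqrt\varepsilon$ to $\mathbb E_{g_v}\Theta_{v,j}^2$. Each other coordinate contributes at most $4\varepsilon m\,\mathbb E\dot a_i^4\le C\varepsilon/m$. Since $\Theta_{v,j}$ is $C$-Lipschitz in $g_v$, w.o.p. all $\Theta_{v,j}\le C\varepsilon^{1/4}$.

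For real $a,\delta$ we have

$$|\mathrm{ReLU}(a+\delta)-\mathrm{ReLU}(a)-\mathbf 1_{a>0}\delta|\le(|\delta|-|a|)_+.$$

Let $y$ be a combination of at most two directions from layers $\ge\ell$, with coefficients in $[-\varepsilon,\varepsilon]$. Each layer $j<\ell$ multiplies the existing linearization error by at most $C$, and adds at most $C\varepsilon\max_v\Theta_{v,j}$. Therefore

$$\|a_\ell(x_0+y)-a_\ell(x_0)-W_\ell J_{\ell-1}y\|\le C\varepsilon^{5/4}.\tag{4}$$

*Step 4: separating scales.* For $\theta\in(0,1)$, put $\varepsilon_\ell=\varepsilon\theta^{L-\ell}$ and $Y_v=\varepsilon_{\ell(v)}y_v$. For $u\neq v$ and $|r|\le1$,

$$\pm a_v(x_0\pm Y_v+rY_u)\ge(c_0-C\theta)\varepsilon_{\ell(v)}-C\varepsilon^{5/4}-|a_v(x_0)|.$$

If $\ell(u)\ge\ell(v)$, this follows from (3) and (4). Otherwise, first remove $rY_u$ using the Lipschitz bound.

Choose $\theta$ with $C\theta\le c_0/4$. Then choose $\varepsilon<\rho/2$ with $C\varepsilon^{5/4}\le c_0\varepsilon_1/4$. Let $S=\{v:|a_v(x_0)|\le c_0\varepsilon_1/4\}$. This gives (b). The complement of $S$ has bounded size because $\sum_va_v(x_0)^2\le C$. ∎

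### A.2 The local picture

From now on, $f$ denotes the first output. Let $w$ be generic, and put $B_v=\{x\in\Omega:a_v(x)=0\}$ and $Z(x)=\{v:x\in B_v\}$. Near $x$, the neurons outside $Z=Z(x)$ keep their signs. So, for $v\in Z$,

$$a_v=\zeta_v+\sum_{u\in Z:\,\ell(u)<\ell(v)}\tau_{uv}\,\mathrm{ReLU}(a_u),\qquad f=\text{affine}+\sum_{v\in Z}\tau_v\,\mathrm{ReLU}(a_v).\tag{5}$$

Here $\zeta_v$ is affine and vanishes at $x$. The number $\tau_{uv}$ is the sum of the weight products over paths from $u$ to $v$ whose interior neurons are strictly active at $x$. The number $\tau_v$ is the same sum for paths from $v$ to the output.

The linear parts of the $\zeta_v$, $v\in Z$, are independent. Indeed, $\zeta_v-b_v$ has coefficients in the field $\mathbb K$ generated by the parameters other than $(b_u)_{u\in Z}$. A dependence among the linear parts could be taken with coefficients $c_v\in\mathbb K$. Evaluating at $x$ would give $\sum c_vb_v\in\mathbb K$, contradicting genericity.

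Since (5) is triangular, $(a_v)_{v\in Z}$ extends to a system of topological coordinates near $x$. Consequently:

- $B_v$ is a $(d-1)$-manifold;
- $B_u\cap B_v$ is a $(d-2)$-manifold, for $u\ne v$;
- $\{|Z|\ge3\}$ is closed and lies in finitely many affine subspaces of codimension 3.

Now let $w$ be generic and as in Lemma 8. Let $w'$ be generic with $f_{w'}=f_w$. Primes refer to $w'$. Let $N$ be the set where $|Z|\ge3$ or $|Z'|\ge3$.

**Lemma 9.** *For $x\in B_v\setminus N$, there is a unique pair $(v',\lambda_v)$ with $\lambda_v\ne0$ and $a'_{v'}=\lambda_va_v$ near $x$. If $Z(x)=\{u,v\}$ with $u\neq v$, then $u'\ne v'$. If also $\ell(u)<\ell(v)$, then $\ell(u')<\ell(v')$ and*

$$|\lambda_u|\,\tau'_{u'v'}=\lambda_v\,\tau_{uv}.\tag{6}$$

*Proof.* By Lemma 8(a), all path sums in (5) for $w$ are nonempty. By genericity they are nonzero. So the *kink set* of $f$, where it is not locally affine, contains every point with $|Z|=1$. It is closed, so it equals $\bigcup_vB_v$. It is also contained in $\bigcup_{v'}B'_{v'}$.

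At a point where exactly two neurons of a generic network vanish, (5) reads

$$a_1=\zeta_1,\quad a_2=\zeta_2+\tau\,\mathrm{ReLU}(\zeta_1),\quad f=\text{affine}+\tau_1\mathrm{ReLU}(a_1)+\tau_2\mathrm{ReLU}(a_2).$$

The two zero sets form four half-hyperplanes with a common boundary. In cyclic order, these alternate between the two neurons. The first zero set is flat. The second is bent exactly when $\tau\ne0$.

Suppose $Z(x)=\{v\}$, so that the kink set is locally a hyperplane. If $|Z'(x)|=1$, existence is immediate. If $|Z'(x)|=2$, apply the display to $w'$. When $\tau_2=0$, the hyperplane is $\{a_1=0\}$. When $\tau_2\ne0$, it contains $\{a_2=0\}$, which forces $\tau=0$. In both cases, some locally affine preactivation of $w'$ has the same zero set as $a_v$, and so is proportional to it.

Suppose $Z(x)=\{u,v\}$ with $\ell(u)\le\ell(v)$. The kink set consists of four half-hyperplanes. So $|Z'(x)|=2$, and $w'$ has the same four. By alternation, locally $B_u=B'_{u'}$ and $B_v=B'_{v'}$ with $u'\ne v'$.

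If $\ell(u)=\ell(v)$, both sets are flat. All four preactivations are then locally affine, and proportionality follows.

Otherwise $B_v$ is bent. Hence so is $B'_{v'}$, which gives $\ell(u')<\ell(v')$ and $a'_{u'}=\lambda_ua_u$. On each side of $B_u$, the functions $a'_{v'}$ and $a_v$ are affine with the same zeros, so they are proportional. The two factors agree by continuity on $B_u$. Comparing the kinks of $a'_{v'}=\lambda_va_v$ along $B_u$ gives (6).

Finally, uniqueness holds because two neurons of $w'$ cannot vanish on a common $(d-1)$-dimensional set. ∎

### A.3 From local to global

We use three classical facts.

- If a finite union of disjoint closed subsets of $\mathbb R^d$ separates two points, then one of them does (the Phragmén–Brouwer property [16]).
- Removing a subset of dimension at most $j-2$ does not disconnect a connected $j$-manifold [17].
- If $F:[-1,1]^2\to\mathbb R^2$ is continuous and $\pm F_i>0$ on the side $r_i=\pm1$, then $F$ has a zero (Poincaré–Miranda).

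Let $v\in S$. The set $B_v$ is a finite union of convex sets, and it separates $x_0+Y_v$ from $x_0-Y_v$ in $\Omega$. As $\Omega$ is homeomorphic to $\mathbb R^d$, some connected component $M_v$ of $B_v$ separates them.

Define $F_v=\mathrm{dist}(\cdot,M_v)$ on the component of $\Omega\setminus M_v$ containing $x_0+Y_v$, and $F_v=-\mathrm{dist}(\cdot,M_v)$ elsewhere. This function is continuous. By Lemma 8(b), the segments $x_0\pm Y_v+[-1,1]Y_u$ avoid $B_v$, so $\pm F_v>0$ on them.

Apply Poincaré–Miranda to $(F_u,F_v)(x_0+r_1Y_u+r_2Y_v)$. It shows that $M_u\cap M_v\ne\emptyset$ for all distinct $u,v\in S$. This intersection is a $(d-2)$-manifold, so it has a point outside $N$.

The pair $(v',\lambda_v)$ of Lemma 9 is locally constant on the connected set $M_v\setminus N$. It therefore depends only on $v$. Applying Lemma 9 at the crossing points shows that $v\mapsto v'$ is injective on $S$ and preserves the strict order of layers. Since $S$ meets all $L$ layers, $\ell(v')=\ell(v)$.

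For adjacent layers, $\tau_{uv}=w_{u\to v}$. So (6) becomes

$$w'_{u'\to v'}=\frac{\lambda_v}{|\lambda_u|}\,w_{u\to v}.$$

In the first layer, $a'_{v'}=\lambda_va_v$ is an identity of affine functions, which gives the same formula with $\lambda_u=1$. Extending $v\mapsto v'$ to a permutation yields $\gamma$. ∎

## Appendix B. Integrals over rescaling orbits

Write $\lambda=e^z$, $w^z=\diamond^\lambda w$, and $t_e=z_v-z_u$ for $e=(u\to v)$. Put $\phi(t)=e^t-1-t$.

Call $S$ *large* if $|H\setminus S|$ is at most the constant of Theorem 2. The edges outside $E_S$ are then the biases, the output weights, and boundedly many rows and columns. Hence

$$N_S:=|E\setminus E_S|\le Cm,\qquad\sum_{e\notin E_S}w_e^2\le C\|w\|_*^2.\tag{7}$$

Let $F$ be $E$ or $E_S$ with $S$ large, and let $z$ range over $\mathbb R^H$ or $\mathbb R^S$ respectively. For a density $q$ with marginal $q_F$, define

$$I_q^F(w)=\int q_F(w^z)\,\Delta_F(z)\,dz,\qquad\Delta_F(z)=\exp\sum_{e\in F}t_e.$$

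We omit $F$ when $F=E$. We have $I_p^F(w^z)=I^F_p(w)/\Delta_F(z)$. Fubini's theorem and the substitution $w\mapsto w^z$ then give Wijsman's formula [18]:

$$\int\varphi\,\frac{I_q^F}{I_p^F}\,p=\int\varphi\,q.\tag{8}$$

It holds for every rescaling-invariant function $\varphi\ge0$ of $w_F$ and every integrable $q\ge0$, provided $0<I^F_p<\infty$ almost everywhere. In particular,

$$D_\psi(Q)=\mathbb E_Q\log T,\qquad T=I_q/I_p.$$

For the prior $P_\nu$, we have $I^F_p=(m/2\pi)^{|F|/2}\int e^{-\mathcal E_F(z)}dz$, where

$$\mathcal E_F(z)=\sum_{e\in F}\Big(\frac m2(e^{t_e}w_e-\nu_e)^2-t_e\Big).$$

For $\nu=0$, we have $\Gamma(w)=\mathcal E(0)-\min\mathcal E$. Using $(a-b)^2\ge a^2/2-b^2$ and $y\ge1+\log y$, each summand of $\mathcal E_F$ is at least

$$|t_e|-\log_+\frac1{mw_e^2}-1-\frac m2\nu_e^2.\tag{9}$$

In particular, $I_p^F$ is finite almost everywhere.

Fix a large constant $K$. Call $w$ *spread* if, for every $v\in H$,

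$$\sum_{e\ni v}w_e^2\le K,\qquad\sum_{e\ni v}\log_+\frac1{mw_e^2}\le Km.$$

By the AM–GM inequality, any $m/4$ edges at $v$ then have $\sum w_e^2\ge c$.

**Lemma 10.** *Let $w$ be spread and $\|\nu\|_*\le A$. If $F=E$, assume $\nu=0$.*

*(i) $\mathcal E_F(z)-\mathcal E_F(0)\ge cm\|z\|_1-Cm^2$, and every minimizer satisfies $\|z\|_\infty\le C$.*

*(ii) If $\nu=0$, then $\int e^{-\mathcal E_F}=m^{-|H|/2}\exp(-\min\mathcal E_F+O(m))$.*

*(iii) $\sum_{e\in E}w_e^2t_e^2\ge c\|z\|^2$ for all $z\in\mathbb R^H$.*

*Proof.* (i) Sum $|z_v|\le|t_{u\to v}|+|z_u|$ over the edges of each layer in turn. This gives $\sum_F|t_e|\ge cm\|z\|_1$. With (9), this proves the first claim.

A minimizer thus has $\|z\|_1\le Cm$. So each of the layers $0,\dots,L$ has at least $m/4$ retained neurons with $|z_u|\le C$. Put $\tilde w=w^z$. Let $\mathrm{In}_v$ and $\mathrm{Out}_v$ be the sums of $\tilde w_e^2$ over the edges of $F$ entering and leaving $v$. Then

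$$\mathrm{In}_v\ge ce^{2z_v},\qquad\mathrm{Out}_v\ge ce^{-2z_v}\ \text{ if }\ell(v)<L.$$

Stationarity in $z_v$ reads

$$\sum_{\rm in}\tilde w_e(\tilde w_e-\nu_e)-\sum_{\rm out}\tilde w_e(\tilde w_e-\nu_e)=\frac{\deg_{\rm in}v-\deg_{\rm out}v}m.\tag{10}$$

The right side is bounded. So Cauchy–Schwarz gives $\mathrm{In}_v\le C(1+\mathrm{Out}_v)$ and $\mathrm{Out}_v\le C(1+\mathrm{In}_v)$.

If $z$ has a positive maximum at $v$, then $\mathrm{Out}_v\le K$. Hence $\mathrm{In}_v\le C$ and $z_v\le C$.

For the lower bound we use induction on layers. If $z\ge-C$ on layer $\ell-1$, then $\mathrm{In}_v\le Ce^{2z_v}\le C$ on layer $\ell$. For $\ell<L$, this gives $\mathrm{Out}_v\le C$, so $z_v\ge-C$. For $\ell=L$, the outgoing sum in (10) is empty or nonnegative, and the right side is at least $1/2$. So $\mathrm{In}_v\ge c$, and again $z_v\ge-C$.

(ii) Translate the minimizer to the origin. The excess energy becomes $\frac m2\sum_F\tilde w_e^2\phi(2t_e)$. It is $O(m)$ when $\|z\|_\infty\le m^{-1/2}$, which gives the lower bound.

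For the upper bound, apply Jensen's inequality to the incoming edges of each $v$. The excess is at least $cm\sum_v\phi(2(z_v-\bar z_v))$, where $\bar z_v$ is a fixed weighted average over the predecessors of $v$. The map $z\mapsto z-\bar z$ is triangular with determinant one, and $\int e^{-cm\phi(2t)}dt\le C/\sqrt m$. The factor $m^{(|H|-|S|)/2}$ is absorbed in $e^{O(m)}$.

(iii) Multiply $z_v^2\le2t_{u\to v}^2+2z_u^2$ by $w_{u\to v}^2$, and sum over the edges entering layer $\ell$. This gives

$$c\|z^{(\ell)}\|^2\le2\sum_ew_e^2t_e^2+2K\|z^{(\ell-1)}\|^2.$$

Conclude by induction from $z^{(0)}=0$. ∎

**Lemma 11.** *Let $Q$ be regular, with density $q$. For $K$ large, the set $\mathcal R=\{w\text{ spread},\ \|w\|_*\le K\}$ has overwhelming probability. There is a box $\mathcal B=[-C,C]^H$ such that the part $\hat I_q$ of the integral $I_q$ over $\mathcal B$ satisfies:*

*(i) $\hat I_q\le e^{Cm}m^{N_S/2}I_q^{E_S}$ everywhere, for every large $S$;*

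*(ii) $I_q\le2\hat I_q$ w.o.p.*

*For $\nu=0$, the variables $\log(q/p)$, $\log T$ and $\Gamma$ have second moments $O(m^4)$ under $Q$.*

*Proof.* Given $\mu$, the $\sqrt m\,w_e$ are independent with densities at most $A$. So $\mathbb E\exp\big(\frac14\log_+\frac1{mw_e^2}\big)\le C$. Chernoff's bound, together with the bound on $\|w\|_*$, proves the claim on $\mathcal R$.

If $w$ and $w^z$ are both spread, all their incoming norms lie between two positive constants. Induction on layers then gives $\|z\|_\infty\le C$. This defines $\mathcal B$.

(i) Regularity gives $q\le(A^2m)^{N_S/2}q_{E_S}$. On $\mathcal B$, we have $\Delta_E\le e^{Cm}\Delta_{E_S}$ by (7). Integrate over $\mathcal B$.

(ii) On $\mathcal R$, we have $I_q-\hat I_q\le I_{q\mathbf 1_{\mathcal R^c}}$. By (8), $\mathbb E_Q[I_{q\mathbf 1_{\mathcal R^c}}/I_q]=Q(\mathcal R^c)$. Apply Markov's inequality.

For the moments, note that $\log(q/p)\le|E|\log A+\frac m2\|w\|^2$ and $\mathbb E\|w\|^4\le Cm^2$. The variables $p/q$, $1/T$ and $Tp/q$ have $Q$-mean one. So the positive parts of their logarithms have bounded second moments. This handles $\log(q/p)$ and $\log T$. Finally, by (9),

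$$0\le\Gamma\le\frac m2\|w\|^2+\sum_e\Big(1+\log_+\frac1{mw_e^2}\Big).\qquad∎$$

By Cauchy–Schwarz, restricting these three variables to an event of overwhelming probability changes their means by $o(1)$. We use this without further comment.

## Appendix C. Proofs for Section 4

**Sketch.** We couple the posterior with the cheapest weight distribution that has the same law of functions. By Theorem 2, the two networks share almost all weights up to symmetry. This yields a test function for the Donsker–Varadhan inequality.

**The coupling.** Let $r=d(f_\sharp Q)/d(f_\sharp P)$ and $\tilde Q=(r\circ f)P$. Then $f_\sharp\tilde Q=f_\sharp Q$ and $\mathrm{KL}(\tilde Q\|P)=D_{\mathcal F}$. Disintegrate over the values of $f$ on a countable dense subset of $\mathcal X$. This couples $w\sim Q$ and $w'\sim\tilde Q$ so that $f_w=f_{w'}$. Both are almost surely generic. For any measurable $U\ge1$, the Donsker–Varadhan inequality gives

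$$D_{\mathcal F}\ge\mathbb E\log U(w')-\log\mathbb E_PU.\tag{11}$$

The same holds with $P_\nu$ in place of $P$.

**Proof of Theorem 3.** The upper bound is data processing, since $f_\sharp\bar Q=f_\sharp Q$. The ratio $\bar T$ associated with $\bar Q$ is the average of $T$ over $\Pi$. So $\bar T\ge T/|\Pi|$ and $D_\psi(\bar Q)=\mathbb E_Q\log\bar T$. Together with convexity of KL, this proves the last claim.

For the lower bound we may assume $Q=\bar Q$. For large $S$, put $T_S=I_q^{E_S}/I_p^{E_S}$. This is a rescaling-invariant function of $w_{E_S}$. It satisfies $\mathbb E_PT_S=1$ by (8), and $T_{\pi S}(\pi w)=T_S(w)$ by symmetry. Define

$$U(w')=1+\sum_{S\text{ large}}\ \sum_{\text{flips }\sigma}T_S(\sigma w').$$

There are at most $m^C2^{|H|}$ terms, and $P$ is invariant under flips. So $\log\mathbb E_PU\le Cm$. By Theorem 2, w.o.p. $U(w')\ge\min_ST_S(w)$.

It remains to compare $T_S$ with $T$. Let $w\in\mathcal R$, and extend the minimizer of $\mathcal E_{E_S}$ by zero. Lemma 10(i) and (7) give $\min\mathcal E\le\min\mathcal E_{E_S}+Cm$. Lemma 10(ii) then gives

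$$I_p^{E_S}\le e^{Cm}m^{-N_S/2}I_p.$$

By Lemma 11, w.o.p. $I_q^{E_S}\ge e^{-Cm}m^{-N_S/2}I_q$ for all large $S$. So $\min_ST_S\ge e^{-Cm}T$ w.o.p. Since $\log U\ge0$ everywhere, (11) yields $D_{\mathcal F}\ge\mathbb E_Q\log T-Cm$. ∎

**Proof of Proposition 4.** Give $k$ first-layer neurons mean bias $-3$ and mean outgoing weights $1/\sqrt m$. Set all other means to zero. The stated values of $\|\mu\|_*$ and $\mathrm{KL}(Q\|P)$ follow.

Call a first-layer neuron *marked* if its preactivation is negative on all of $\mathcal X$ and at least $3/4$ of its outgoing weights are positive. Let $\mathcal M$ be the event that at least $k$ neurons are marked. It is invariant under rescalings and permutations.

Under $Q$, w.o.p. every first-layer noise row has norm at most $2$, so the $k$ chosen neurons are negative on $\mathcal X$. Their outgoing weights are independently positive with probability above $0.84$. Hence $\bar Q(\mathcal M)\ge1/2$.

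Negating an outgoing weight of a neuron that is negative on $\mathcal X$ preserves both $p$ and $f$. So, given the first layer, these signs are independent and uniform under $\tilde Q$. Hoeffding's inequality gives $\tilde Q(\mathcal M)\le m^ke^{-km/8}\le e^{-km/10}$. By data processing,

$$D_\psi(\bar Q)-D_{\mathcal F}=\mathrm{KL}(\psi_\sharp\bar Q\|\psi_\sharp\tilde Q)\ge km/20-\log2.\qquad∎$$

## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 5

*Regular posteriors.* On $\mathcal R$, Lemma 10(ii) gives

$$\log T=\log\frac qp-\Gamma+\log\frac{m^{|H|/2}I_q}{q}+O(m).\tag{12}$$

Let $z$ be uniform on $[0,m^{-1/2}]^H$, and put $V(w)=\mathbb E_z[q(w^z)\Delta(z)]/q(w)$. Then $m^{|H|/2}I_q/q\ge V$ and $\mathbb E_QV=1$. By Jensen's inequality, and joint convexity of KL in the mixture over $\mu$,

$$-\mathbb E_Q\log V\le\mathbb E_z\,\mathrm{KL}(\diamond^{e^z}_\sharp Q\|Q)\le\mathbb E_{z,\mu}\sum_e\Big(\frac{\phi(2t_e)}2+\frac{A^2m}2\mu_e^2(e^{t_e}-1)^2\Big)\le Cm.$$

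Also $\mathbb E_Q[\mathbf 1_{\mathcal R^c}\log V]\le\mathbb E_QV=1$. Integrating (12) over $\mathcal R$ gives

$$D_\psi(Q)\ge\mathrm{KL}(Q\|P)-\mathbb E_Q\Gamma-Cm.\tag{13}$$

In the other direction, $I_q\le2\hat I_q$ w.o.p., and $\mathbb E_Q[\hat I_q/q]=\mathrm{vol}(\mathcal B)\le e^{Cm}$. So (12) and Jensen's inequality give

$$D_\psi(Q)\le\mathrm{KL}(Q\|P)-\mathbb E_Q\Gamma+\tfrac{|H|}2\log m+Cm.$$

With Theorem 3, this proves part 2.

*Gaussian posteriors.* Up to a constant, $\mathrm{KL}(\diamond^{e^z}_\sharp Q\|P)$ is the energy $\mathcal E(z)$ of the vector with coordinates $(\mathbb E_Qw_e^2)^{1/2}$. This vector is spread. By Lemma 10(i), the optimal $z$ is bounded. So $Q^\star$ is well-conditioned, with a larger constant.

For $w\sim Q^\star$, put $\beta(w)=\nabla\mathcal E(0)/m$. Its coordinate $\beta_v$ is the squared incoming norm of $v$, minus its squared outgoing norm, minus a constant. Optimality of $Q^\star$ says that $\mathbb E\beta=0$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,\beta_v\le C/m$. Hence $\mathbb E\|\beta\|^2\le C$.

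For $w\in\mathcal R$, the minimizer $z$ of $\mathcal E$ is bounded, so $\phi(2t_e)\ge ct_e^2$. By Lemma 10(iii),

$$\Gamma=-m\langle\beta,z\rangle-\frac m2\sum_ew_e^2\phi(2t_e)\le m\|\beta\|\|z\|-cm\|z\|^2\le Cm\|\beta\|^2.$$

Thus $\mathbb E\Gamma\le Cm$ under $Q^\star$. The same holds under $\overline{Q^\star}$, since $\Gamma$ is permutation invariant.

Applying (13) to $Q^\star$ and using (1) gives the first chain of part 1. For the second, apply (13), data processing and Theorem 3 to $\overline{Q^\star}$. Since $P$ is permutation invariant, the chain rule gives $\mathrm{KL}(\overline{Q^\star}\|P)=D_{\rm det}-\mathcal I$.

Finally, assume the separation condition. Recover $\pi$ from $\pi w$ layer by layer, assigning each incoming vector to the nearest mean. Each pairwise confusion requires a one-dimensional Gaussian of variance at most $C/m$ to exceed $m^{-1/4}/2$. So the failure probability is at most $Cm^2e^{-c\sqrt m}$. Fano's inequality gives $\mathcal I\ge\log|\Pi|-1$. ∎

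### D.2 Proof of Theorem 6

For $\kappa\in\Pi_\pm$, let $p^\kappa$ be the density of $P_{\kappa\nu}$. Note that $\|\kappa\nu\|_*\le A$. Put

$$T_{S,\kappa}=I_q^{E_S}/I_{p^\kappa}^{E_S},\qquad U(w')=1+\sum_{S\text{ large}}\sum_\kappa T_{S,\kappa}(\kappa w').$$

By (8), $\log\mathbb E_{P_\nu}U\le Cm\log m$. By Theorem 2, w.o.p. $U(w')\ge\min_{S,\kappa}T_{S,\kappa}(w)$.

Fix $w\in\mathcal R$, a large $S$, and $\kappa$. The excess of $\mathcal E_{E_S}$ over its minimum is nonnegative. So Lemma 10(i), divided by $m$, shows that it is at least $c\|z\|_1-Cm$. Hence $\int e^{-\mathcal E_{E_S}}\le\exp(-\min\mathcal E_{E_S}+Cm)$. Extend a minimizer $z$ by zero. Then $\|z\|_\infty\le C$, and by (7),

$$I^{E_S}_{p^\kappa}(w)\le e^{Cm}m^{-N_S/2}\,p^\kappa(w^z)\Delta(z).$$

For the numerator, restrict $\hat I_q$ to $[0,1/m]^H$. There the weights move by $O(m^{-1/2})$, the gradient of $\log q$ is $O(m^{3/2})$, and $\log\Delta=O(m)$. So Lemma 11(i) gives

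$$I_q^{E_S}(w)\ge e^{-Cm\log m}m^{-N_S/2}q(w).$$

Therefore, w.o.p.,

$$\log U(w')\ge\min_{\kappa,\ \|z\|_\infty\le C}\Lambda_{\kappa,z}(w)-Cm\log m,\qquad\Lambda_{\kappa,z}(w)=\log\frac{q(w)}{p^\kappa(w^z)\Delta(z)}.$$

The mean of $\Lambda_{\kappa,z}$ under $Q$ is $D_{\kappa,z}=\mathrm{KL}(\diamond^{e^z}_\sharp Q\|P_{\kappa\nu})$. Diagonalize the two covariances simultaneously. There are standard Gaussians $\xi_i$, and numbers $\delta_i$ and $0<r_i\le C$, such that

$$\Lambda_{\kappa,z}-D_{\kappa,z}=\sum_i\Big(\frac{r_i^2-1}2(\xi_i^2-1)+r_i\delta_i\xi_i\Big),$$

$$D_{\kappa,z}=\frac12\sum_i\big(r_i^2-1-2\log r_i+\delta_i^2\big).$$

The squared coefficients in the first sum total at most $CD_{\kappa,z}$. By Bernstein's inequality, with probability at least $1-2e^{-u}$,

$$\Lambda_{\kappa,z}\ge D_{\kappa,z}-C\sqrt{uD_{\kappa,z}}-Cu.$$

Take a union bound over all $\kappa$ and a grid of mesh $1/m$ in $z$, with $u=Cm\log m$. On $\mathcal R$, rounding $z$ to the grid changes $\Lambda_{\kappa,z}$ by $O(m)$, by the same gradient estimate as above.

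Let $D^*=\min D_{\kappa,z}$, taken over all $\kappa$ and $\|z\|_\infty\le C$. We obtain, w.o.p.,

$$\log U(w')\ge(\sqrt{D^*}-C\sqrt u)_+^2-Cu.$$

Since $D^*\le Cm^2$ and $\log U\ge0$, inequality (11) gives

$$\sqrt{D_{\mathcal F}}\ge\sqrt{D^*}-C\sqrt{m\log m}.\tag{14}$$

Finally, $D_{\kappa,z}=\mathrm{KL}(\gamma_\sharp Q\|P_\nu)$ for $\gamma=\kappa^{-1}\diamond^{e^z}$. ∎

### D.3 Proof of Corollary 7

*Part 1.* By Theorem 5, it suffices to compute $D_{\rm det}$. By Lemma 10(i), we may restrict to bounded $z$. Biases and output weights then contribute $O(m)$.

In each hidden layer, the matrix $M=(m\nu_e^2-\alpha^2)_e$ has $\mathbb E\,\mathrm{tr}(MM^\top)^2=O(m^3)$. So $\|M\|_{\rm op}=o(m)$ in probability. Also $\sum_em|\mu_e^2-\nu_e^2|=o(m^2)$, by Cauchy–Schwarz. Hence, uniformly over bounded $z$,

$$\mathrm{KL}(\diamond^{e^z}_\sharp Q\|P)=\sum_{e\in E_H}\Big(\frac{\alpha^2+s^2}2e^{2t_e}-t_e-\frac12-\log s\Big)+o(m^2).$$

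Each summand has minimum $\frac12\log(1+\alpha^2/s^2)$. All the minima are attained together, at $z_v=-\frac{\ell(v)}2\log(\alpha^2+s^2)$.

*Part 2.* W.o.p. $\|\nu\|_*\le C$, so (14) applies. It suffices to show that a minimizer $(\kappa,z)$ for $D^*$ has $\kappa=\mathrm{id}$. Here $D_{\kappa,z}=\sum_ed_e$, with

$$d_e=\frac m2\big(e^{t_e}\mu_e-(\kappa\nu)_e\big)^2+\frac12\phi(2t_e).$$

Let $R$ be the set of neurons moved or flipped by $\kappa$, and let $F$ be the set of edges touching $R$. Then $\kappa\nu=\nu$ outside $F$. Two estimates hold w.o.p., uniformly in $\kappa$.

First, $\|\kappa\nu-\nu\|^2\ge c|R|$. Indeed, $\kappa$ moves or negates each of the at least $m|R|$ edges entering $R$. A third of them can be chosen so that the differences $(\kappa\nu-\nu)_e$ involve disjoint coordinates of $\nu$. These differences are independent Gaussians of variance at least $2\alpha^2/m$. So the estimate fails with probability at most $e^{-cm|R|}$. There are at most $(2|H|^2)^{|R|}$ choices of $\kappa$ for each value of $|R|$, so a union bound applies.

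Second, for each fixed $\varepsilon>0$, Bernstein's inequality gives $M_\varepsilon\ge1$ such that $\sum_{e\ni v}\nu_e^2\mathbf 1\{m\nu_e^2>M_\varepsilon\}\le\varepsilon$ for all $v\in H$. So, for every $z$ in the allowed box,

$$\|(\mu^z-\nu)_F\|^2\le C(\eta^2+\varepsilon)|R|+\frac{CM_\varepsilon}m\sum_Ft_e^2.\tag{15}$$

Suppose $R\ne\emptyset$. Combine the first estimate with (15), for a small fixed $\varepsilon$, using the triangle inequality. For all small $\eta$, this gives

$$\sum_Fd_e\ge c_1m|R|,$$

with $c_1$ independent of $\eta$.

Comparing the minimizer with $(\mathrm{id},0)$ gives $\sum_et_e^2\le C\eta^2m^2$. Lemma 10(iii), applied to the constant vector $m^{-1/2}$, then gives $\|z\|^2\le C\eta^2m$.

Now replace $\kappa$ by the identity and set $z=0$ on $R$. The terms $d_e$ outside $F$ do not change. The new $t_e$ satisfy $\sum_Ft_e^2\le C\eta^2m|R|$. By (15), with a second tolerance $\varepsilon'$, the new cost on $F$ is at most

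$$Cm|R|\,(\varepsilon'+M_{\varepsilon'}\eta^2).$$

Choosing $\varepsilon'$ and then $\eta$ small makes this less than $c_1m|R|$. This contradicts minimality, so $R=\emptyset$. ∎
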